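\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\AAA}{\mathsf{A}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\WW}{\mathsf{W}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\JJ}{\mathcal{J}}

\title{A short proof of single source recovery for weighted sparsity regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note concerns the identification of a local source in an elliptic PDE from boundary measurements. Elvetun and Nielsen proved that a suitably weighted $\ell^1$-regularized problem has exactly one solution, namely the true source times an explicit factor which tends to one as the regularization parameter $\alpha$ tends to zero. We derive their theorem, uniqueness included, from one application of the triangle inequality and one completed square. The idea is to regard the residual as an extra summand in the expansion of the data. We also cover their results for basis pursuit and for noisy data, correcting a sign in the latter.
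\end{abstract}

\noindent {\bf 2020 Mathematics Subject Classification:} 35R30, 47A52, 65F22. \\

\noindent {\bf Keywords:} Inverse source problems, weighted $\ell^1$-regularization, exact recovery, triangle inequality.

\section{Introduction}
Suppose that a localized source $f$ in
\begin{equation}\label{eq:pde}
\begin{split}
-\Delta u+\epsilon u&=f \quad\mbox{in }\Omega,\\
\frac{\partial u}{\partial\mathbf{n}}&=0 \quad\mbox{on }\partial\Omega,
\end{split}
\end{equation}
is to be determined from recordings of $u$ on $\partial\Omega$. Discretization gives a linear system $\AAA\xx=\mathbf{b}$ with a large null space, and a source occupying one grid cell corresponds to a standard basis vector $\ee_j$. Elvetun and Nielsen \cite{EN} proposed to solve
\begin{equation}\label{eq:method}
\min_{\xx\in\Rn}\left\{\frac12\|\PP\xx-\AAA^\dagger\mathbf{b}\|_2^2+\alpha\sum_i w_i|x_i|\right\},
\qquad \PP=\AAA^\dagger\AAA,\quad w_i=\|\PP\ee_i\|_2,
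\end{equation}
where $\AAA^\dagger$ is the Moore--Penrose inverse. Their main theorem\footnote{Theorems 4.2--4.4 of \cite{EN} are numbered 3.2--3.4 in the arXiv version dated August 2021.} \cite[Theorem 4.3]{EN} says that, for $\mathbf{b}=\AAA\ee_j$ and $0<\alpha<w_j$, the only solution of \eqref{eq:method} is $(1-\alpha/w_j)\ee_j$. The position of the source is thus found exactly, however far it is from the boundary.

We know of three approaches to this result. The original proof verifies a subgradient condition by means of a maximum property from \cite{ENop,ENtik}, and then obtains uniqueness by constructing a second subgradient. In \cite[Theorem 4.3]{ENSw} this approach is carried over from $\PP$ to general matrices. Elvetun, Knudsen and Nielsen \cite[Proposition 3.3]{EKN}, working in Hilbert spaces, find the candidate from the optimality conditions. They then expand the cost-functional around it and estimate the cross terms one by one with the Cauchy--Schwarz inequality.

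The simplest earlier argument that we are aware of, and the closest to ours, was given for the group Lasso by Elvetun, Nielsen and Sudheer \cite[Theorem 3.5]{ENSg}. They minimize along the ray through the true source, bound the fidelity term with the Cauchy--Schwarz inequality and the penalty with the triangle inequality, minimize the resulting lower bound, and check that the two minima agree. Uniqueness is not part of that theorem.

Our proof uses a single inequality, whose equality case produces the minimizer and shows that there is no other. The triangle inequality was already used for the basis pursuit problem in \cite[Theorem 4.2]{EN}. What we add is the observation that the same step handles the regularized problem, once the residual is included in the sum.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:motivation} describes the geometry. The proof of the main theorem consists of Lemma \ref{lem:path} and Theorem \ref{thm:main} in Section \ref{sec:analysis}, where the two companion theorems of \cite{EN} are also treated. Section \ref{sec:examples} contains two examples. None of the proofs relies on a result from the cited papers.

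\section{Preliminaries}\label{sec:prelim}
Let $\AAA\in\mathbb{R}^{m\times n}$ be any matrix; its origin in \eqref{eq:pde} plays no role. The matrix $\PP=\AAA^\dagger\AAA$ is the orthogonal projection onto $\mathcal{N}(\AAA)^\perp$, so that $\mathcal{N}(\PP)=\mathcal{N}(\AAA)$. As in \cite{EN}, the weights $w_i=\|\PP\ee_i\|_2$ are assumed to be nonzero, and $\WW=\mathrm{diag}(w_1,\ldots,w_n)$. The results in \cite{EN} are stated in terms of the number
\begin{equation*}
[\WW^{-1}\PP\ee_j]_j=\frac{(\PP\ee_j,\ee_j)}{w_j}=\frac{(\PP\ee_j,\PP\ee_j)}{w_j}=w_j,
\end{equation*}
for which we simply write $w_j$.

Our tool is the triangle inequality with its usual equality case. If $\vv=\sum_l\vv_l\neq\mathbf{0}$, then
\begin{equation}\label{eq:triangle}
\begin{gathered}
\sum_l\|\vv_l\|_2\geq\|\vv\|_2,\quad\mbox{with equality if and only if}\\
\mbox{every $\vv_l$ is a nonnegative multiple of $\vv$.}
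\end{gathered}
\end{equation}
The ``only if'' part reduces to the familiar case of two vectors, because $\sum_q\|\vv_q\|_2\geq\|\vv_l\|_2+\|\vv-\vv_l\|_2\geq\|\vv\|_2$ for each $l$.

\section{Motivation}\label{sec:motivation}
Start at the origin and take the steps $x_1\PP\ee_1,\ldots,x_n\PP\ee_n$. This walk ends at $\PP\xx$, and the choice of weights makes its length equal to $\|\WW\xx\|_1$. One more step, the residual $\PP\ee_j-\PP\xx$, leads to the data $\PP\ee_j$.

The penalty and the residual norm therefore add up to the length of a path from $\mathbf{0}$ to $\PP\ee_j$. Such a path is shortest when it is straight, and a straight path cannot use any column that is not parallel to $\PP\ee_j$. What remains is to choose the length $\rho$ of the last step. This step costs $\rho^2/2$ in fidelity and saves $\alpha\rho$ in regularization, so the best choice is $\rho=\alpha$. We now turn this picture into a proof.

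\section{Analysis}\label{sec:analysis}
The index $j$ is fixed from now on. We work under the same hypothesis as \cite{EN}.

\begin{assumption}\label{nonpar}
No column of $\AAA$ is a scalar multiple of another column.
\end{assumption}
\noindent In other words, $\ee_i-c\,\ee_l\notin\mathcal{N}(\AAA)$ for $i\neq l$ and $c\in\mathbb{R}$. Since $\mathcal{N}(\PP)=\mathcal{N}(\AAA)$, we have in particular
\begin{equation}\label{eq:Pnonpar}
\PP\ee_i\notin\mathrm{span}\{\PP\ee_j\}\quad\mbox{for } i\neq j.
\end{equation}

\begin{lemma}\label{lem:path}
Let Assumption \ref{nonpar} hold. Every $\xx\in\Rn$ satisfies
\begin{equation}\label{eq:path}
\|\PP\ee_j-\PP\xx\|_2+\|\WW\xx\|_1\geq w_j,
\end{equation}
with equality if and only if $\xx=t\ee_j$ for some $t\in[0,1]$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:triangle} to
\begin{equation}\label{eq:sum}
\PP\ee_j=(\PP\ee_j-\PP\xx)+\sum_i x_i\PP\ee_i .
\end{equation}
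This gives \eqref{eq:path}, with equality exactly when all the summands are nonnegative multiples of $\PP\ee_j$. For $i\neq j$ this means that $x_i=0$, by \eqref{eq:Pnonpar}. The two remaining summands are then $(1-x_j)\PP\ee_j$ and $x_j\PP\ee_j$, and for them it means that $0\leq x_j\leq1$.
\end{proof}

\subsection{Weighted basis pursuit}
We keep the problem labels of \cite{EN}. The limit $\alpha\to0$ leads to
\begin{itemize}
\item \textbf{Problem I:}
\[
\min_{\xx\in\Rn}\|\WW\xx\|_1\quad\textnormal{subject to}\quad\AAA\xx=\AAA\ee_j.
\]
\item \textbf{Problem II:}
\[
\min_{\xx\in\Rn}\|\WW\xx\|_1\quad\textnormal{subject to}\quad\PP\xx=\PP\ee_j.
\]
\end{itemize}
Here the residual vanishes, and our argument reduces to the original one.

\begin{theorem}[{\cite[Theorem 4.2]{EN}}]\label{thm:bp}
Under Assumption \ref{nonpar}, Problems I and II both have $\ee_j$ as their only solution.
\end{theorem}
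\begin{proof}
The two problems have the same feasible set. On this set \eqref{eq:path} reads $\|\WW\xx\|_1\geq w_j$, and the only feasible vector of the form $t\ee_j$ is $\ee_j$.
\end{proof}

\subsection{Analysis of regularized problems}
For the exact data $\mathbf{b}=\AAA\ee_j$, the method \eqref{eq:method} becomes
\begin{itemize}
\item \textbf{Problem III:}
\[
\min_{\xx\in\Rn}\JJ(\xx),\qquad \JJ(\xx)=\frac12\|\PP\xx-\PP\ee_j\|_2^2+\alpha\|\WW\xx\|_1 .
\]
\end{itemize}

\begin{theorem}[{\cite[Theorem 4.3]{EN}}]\label{thm:main}
Let Assumption \ref{nonpar} hold and let $0<\alpha<w_j$. Then Problem III has exactly one solution, namely
\[
\xx^*_\alpha=\left(1-\frac{\alpha}{w_j}\right)\ee_j .
\]
\end{theorem}
\begin{proof}
Let $\xx\in\Rn$ and put $\rho=\|\PP\ee_j-\PP\xx\|_2$. By Lemma \ref{lem:path},
\[
\JJ(\xx)\;\geq\;\frac{\rho^2}{2}+\alpha(w_j-\rho)
\;=\;\frac{(\rho-\alpha)^2}{2}+\alpha w_j-\frac{\alpha^2}{2}
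\;\geq\;\alpha w_j-\frac{\alpha^2}{2}.
\]
The first inequality is an equality if and only if $\xx=t\ee_j$ with $t\in[0,1]$, in which case $\rho=(1-t)w_j$. The second is an equality if and only if $\rho=\alpha$. Since $1-\alpha/w_j\in(0,1)$, the lower bound is attained at $\xx^*_\alpha$ and nowhere else.
\end{proof}

\begin{remark}[Other matrices, norms and groups]\label{rem:general}
The proofs of Lemma \ref{lem:path} and Theorem \ref{thm:main} use only \eqref{eq:triangle}, \eqref{eq:Pnonpar} and the definition of the weights. They therefore hold word for word when $\PP$ is replaced by any matrix $\CC$ with nonzero, pairwise non-parallel columns, which is the setting of \cite[Theorem 4.3]{ENSw}. Moreover, \eqref{eq:triangle} is valid for every strictly convex norm, e.g., for $\|\cdot\|_p$ with $1<p<\infty$. Such a norm may thus replace $\|\cdot\|_2$, provided that it is used both in the fidelity term and in the weights.

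The argument also gives uniqueness in \cite[Theorem 3.5]{ENSg}. There the columns of $\CC$ are divided into blocks $\CC_g$, the vector $\xx^*\neq\mathbf{0}$ is supported in one block $g^*$, and the cost-functional is $\frac12\|\CC\xx-\CC\xx^*\|_2^2+\alpha\sum_g\|\CC_g\xx_g\|_2$. Suppose that the columns in any one or two blocks are linearly independent, and replace \eqref{eq:sum} by
\[
\CC\xx^*=(\CC\xx^*-\CC\xx)+\sum_g\CC_g\xx_g .
\]
If $\CC_g\xx_g=t\,\CC\xx^*$, then $\xx_g=\mathbf{0}$ when $g\neq g^*$, and $\xx_g=t\xx^*_g$ when $g=g^*$. Equality in \eqref{eq:triangle} hence occurs exactly for $\xx=t\xx^*$, $t\in[0,1]$. The proof of Theorem \ref{thm:main}, with $\|\CC\xx^*\|_2$ in place of $w_j$, now shows that $(1-\alpha/\|\CC\xx^*\|_2)\xx^*$ is the only minimizer for $0<\alpha<\|\CC\xx^*\|_2$.
\end{remark}

\subsubsection{Noisy observation data}
For completeness we also prove the companion result for noisy data. The decomposition \eqref{eq:sum} is still the starting point, but we now take its inner product with the residual of the expected solution. This is the standard dual certificate technique, see \cite{Fuchs,Tropp} and the proof of \cite[Proposition 3.3]{EKN}, and we claim no novelty for it.

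Let $\AAA_k$ be the truncated SVD of $\AAA$ which retains the $k$ largest singular values. Then $\PP_k=\AAA_k^\dagger\AAA_k=\AAA_k^\dagger\AAA$ is an orthogonal projection. Whenever noise is discussed, $w_i$ stands for $\|\PP_k\ee_i\|_2$, and $\WW_k=\mathrm{diag}(w_1,\ldots,w_n)$. Applying $\AAA_k^\dagger$ to the data $\mathbf{b}=\AAA\ee_j+\eta$ gives
\begin{itemize}
\item \textbf{Problem IV:}
\[
\min_{\xx\in\Rn}\left\{\frac12\|\PP_k\xx-\yy\|_2^2+\alpha\|\WW_k\xx\|_1\right\},
\qquad \yy=\PP_k\ee_j+\AAA_k^\dagger\eta .
\]
\end{itemize}
Introduce the unit vectors $\uu_i=\PP_k\ee_i/w_i$. Since $\PP_k^T=\PP_k=\PP_k^2$ and $\PP_k\AAA_k^\dagger=\AAA_k^\dagger$, the quantities used in \cite{EN} are
\[
\tau_{ij}:=\frac{[\WW_k^{-1}\PP_k\ee_j]_i}{[\WW_k^{-1}\PP_k\ee_j]_j}=(\uu_i,\uu_j),
\qquad
\nu_i:=[\WW_k^{-1}\AAA_k^\dagger\eta]_i=(\uu_i,\AAA_k^\dagger\eta).
\]
If $\AAA_k$ satisfies Assumption \ref{nonpar}, then \eqref{eq:Pnonpar} holds for $\PP_k$, and so $|\tau_{ij}|<1$ for $i\neq j$.

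\begin{theorem}[{cf.\ \cite[Theorem 4.4]{EN}}]\label{thm:noise}
Let $\AAA_k$ satisfy Assumption \ref{nonpar}, and suppose that
\begin{equation}\label{eq:bounds}
\max_{i\neq j}\frac{1+|\tau_{ij}|}{1-|\tau_{ij}|}\,\max_l|\nu_l|<\alpha<w_j+\nu_j .
\end{equation}
Then Problem IV has exactly one solution, namely $\gamma\ee_j$ with
\begin{equation}\label{eq:gamma}
\gamma=1-\frac{\alpha-\nu_j}{w_j}.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound in \eqref{eq:bounds} says that $\gamma>0$. Put
\[
\sss=\yy-\gamma\PP_k\ee_j=(\alpha-\nu_j)\uu_j+\AAA_k^\dagger\eta,
\qquad c_i=(\sss,\uu_i)=(\alpha-\nu_j)\tau_{ij}+\nu_i .
\]
Then $c_j=\alpha$, and the lower bound in \eqref{eq:bounds} gives
\[
|c_i|\leq\alpha|\tau_{ij}|+(1+|\tau_{ij}|)\max_l|\nu_l|<\alpha\quad\mbox{for } i\neq j .
\]
For $\xx\in\Rn$, let $\rr=\yy-\PP_k\xx$. From $\yy=\rr+\sum_i w_ix_i\uu_i$ we get $(\sss,\yy)=(\sss,\rr)+\sum_i w_ic_ix_i$. Consequently, the cost-functional equals
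\[
\left[(\sss,\yy)-\frac12\|\sss\|_2^2\right]+\frac12\|\rr-\sss\|_2^2+\sum_i w_i\left(\alpha|x_i|-c_ix_i\right).
\]
The bracket does not depend on $\xx$. All the other terms are nonnegative, and they vanish at $\xx=\gamma\ee_j$. Conversely, if they vanish, then $x_i=0$ for $i\neq j$ because $|c_i|<\alpha$, and $\rr=\sss$ then forces $x_j=\gamma$.
\end{proof}

In the arXiv text of \cite{EN}, the term $\nu_j$ has the opposite sign in \eqref{eq:gamma} and in the upper bound of \eqref{eq:bounds}. Those formulas are what Theorem \ref{thm:noise} gives for the data $\AAA\ee_j-\eta$. Example 2 shows that the sign must be changed for the data $\AAA\ee_j+\eta$.

\section{Examples}\label{sec:examples}
Numerical experiments with the method can be found in \cite{EN}. The following two examples can be checked by hand.

\subsection{Example 1: Parallel columns}
Without Assumption \ref{nonpar}, the inequality \eqref{eq:path} still holds, and the vectors $t\ee_j$, $t\in[0,1]$, still give equality. Hence $\xx_\alpha^*$ remains a solution of Problem III, as noted in \cite{EN}. But if $\PP\ee_i=c\,\PP\ee_j$ for some $i\neq j$, then $c\neq0$ and $w_i=|c|w_j$. The vector $c^{-1}(1-\alpha/w_j)\ee_i$ then has the same image and the same penalty as $\xx_\alpha^*$, and is a second solution. Condition \eqref{eq:Pnonpar}, which is all that we used of Assumption \ref{nonpar}, is thus necessary and sufficient for uniqueness.

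\subsection{Example 2: Noise}
Let $\AAA_k$ satisfy Assumption \ref{nonpar}, fix $0<\alpha<w_j$ and take $\eta=\delta\AAA\ee_j$. Then $\yy=(1+\delta)\PP_k\ee_j$ and $\nu_j=\delta w_j$. For small $\delta>0$, the bounds \eqref{eq:bounds} hold with either sign in front of $\nu_j$. At $\xx=t\ee_j$, $t>0$, the cost-functional of Problem IV is
\[
\frac12(1+\delta-t)^2w_j^2+\alpha w_jt,
\]
whose only minimizer is $t=1+\delta-\alpha/w_j$. This agrees with \eqref{eq:gamma}, whereas the opposite sign would give $1-\delta-\alpha/w_j$.

\section{Conclusions}
With the weights of Elvetun and Nielsen, the penalty plus the residual norm is the length of a polygonal path from the origin to the data. Their theorem on the recovery of a single source follows because the shortest such path is straight. Existence, uniqueness and the scaling factor are obtained together, and no optimality conditions are needed.

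The same proof applies to groups of columns and to strictly convex fidelity norms. It does depend on the data being generated by a single column or group, and it gives no recovery guarantee for several sources.

\end{document}
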